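# Noisy Completion of Low Permutation-rank Matrices: Exact Rates and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $n\times d$ matrix of low permutation rank, with $n\le d$, from Bernoulli observations of a random fraction $p$ of its entries. Shah, Balakrishnan and Wainwright placed the minimax risk at permutation rank $\rho$ between the orders $\rho/(np)$ and $\rho\log^{2.01}(nd)/(np)$. We close this gap for every $\rho\ge2$. First, we show that the risk has exact order $\frac{\rho}{np}\log\frac{enp}{\rho}$ for $2\le \rho\le np$, so that a logarithm is unavoidable. This rate is attained in an oracle inequality with leading constant one. Second, when $np\to\infty$ and $\rho=(np)^{o(1)}$, we prove that the risk is asymptotic to
$$\Big\lfloor\frac\rho2\Big\rfloor\,\frac{(n+d)\log(np)}{2ndp}.$$
A single estimator achieves both results without knowing $\rho$, and both extend to matrices that only approximately follow the model. The main tool is a sharp bound on the number of ways in which several monotone chains can cancel one another.

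## 1 Introduction

Matrix completion asks for an estimate of a whole matrix when only some of its entries have been seen, usually with noise. A recommender system gives a concrete example. There are $n$ users and $d$ items, and the entry $M^*_{ij}$ of an unknown matrix $M^*\in[0,1]^{n\times d}$ is the chance that user $i$ approves of item $j$. Each entry is observed with a known probability $p\in(0,1]$. Thus the data form a matrix $Y$ with independent entries
$$
Y_{ij}=\begin{cases}1&\text{with probability }pM^*_{ij},\\ 0&\text{with probability }p(1-M^*_{ij}),\\ \text{missing}&\text{with probability }1-p.\end{cases}\tag{1}
$$
After transposing if necessary, we assume $2\le n\le d$. Throughout, we write
$$N:=np\qquad\text{and}\qquad\Lambda:=\log N .$$
All norms and inner products of vectors and matrices are *normalized by the number of entries*. For instance, $\|M\|^2=\frac1{nd}\sum_{ij}M_{ij}^2$ and $\|M\|_1=\frac1{nd}\sum_{ij}|M_{ij}|$.

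**Permutation rank:** Shah, Balakrishnan and Wainwright [SBW19] proposed the following relaxation of the non-negative rank. Let $\mathbb C_{\rm ISO}$ be the set of matrices in $[0,1]^{n\times d}$ whose rows and columns are non-decreasing. For permutations $\pi$ of $[n]$ and $\sigma$ of $[d]$, let $A[\pi,\sigma]$ have entries $A_{\pi(i),\sigma(j)}$. The matrices of permutation rank at most $\rho$ form the compact set
$$
\mathbb C_{\rm PR}(\rho):=\Big\{M\in[0,1]^{n\times d}\ \Big|\ M=\sum_{\ell=1}^\rho A_\ell[\pi_\ell,\sigma_\ell]\text{ for some }A_\ell\in\mathbb C_{\rm ISO}\text{ and }\pi_\ell,\sigma_\ell\Big\}.
$$
Each summand describes one feature, with its own ordering of the users and of the items. To allow for misspecification, let $\mathbb B(\rho,\epsilon)$ be the set of matrices in $[0,1]^{n\times d}$ within distance $\epsilon$ of $\mathbb C_{\rm PR}(\rho)$. We study the minimax risk
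$$
\mathfrak M(\rho,\epsilon):=\inf_{\widehat M}\ \sup_{M^*\in\mathbb B(\rho,\epsilon)}\mathbb E\|\widehat M-M^*\|^2 .
$$

**The logarithmic gap:** In our normalization, the main theorem of [SBW19] gives
$$
c\min\Big\{1,\ \epsilon^2+\frac\rho N\Big\}\ \le\ \mathfrak M(\rho,\epsilon)\ \le\ C\min\Big\{1,\ \epsilon^2+\frac{\rho\log^{2.01}(nd)}N\Big\}.\tag{2}
$$
The lower bound is proved using matrices of low non-negative rank. Consequently, (2) does not say whether the freedom of the permutation-rank model has any statistical cost.

**Outline and main contributions:** In Section 2 we show that it does, and we compute the cost. Theorem 1 determines $\mathfrak M(\rho,\epsilon)$ up to universal constants for all $n,d,p,\epsilon$ and all $\rho\ge2$. Theorem 2 determines the leading constant when $\rho=N^{o(1)}$. Section 3 states the geometric facts behind these theorems. Section 4 contains the proofs, and Section 5 lists some remaining questions.

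## 2 Main results on the estimation of $M^*$

The symbols $c,C,c_1,c_2,\dots$ denote positive universal constants. The unnumbered ones may change between occurrences.

### 2.1 Oracle inequalities with the exact rate

Define
$$
\psi(\rho):=\frac\rho N\log\frac{eN}\rho\quad\text{if }\rho\le N,\qquad\qquad\psi(\rho):=1\quad\text{if }\rho>N .
$$
We use an aggregation estimator $\widehat M$ and a penalized least squares estimator $\widetilde M$. Both are built in Section 4.1 from finite sets of candidate matrices. They take values in $[0,1]^{n\times d}$ and require only $Y$ and $p$.

**Theorem 1.** *(a) For every $M^*\in[0,1]^{n\times d}$ and every $\rho\in[n]$,*
$$
\mathbb E\|\widehat M-M^*\|^2\le\min_{M\in\mathbb C_{\rm PR}(\rho)}\|M-M^*\|^2+c_1\psi(\rho).\tag{3a}
$$
*Moreover, for every $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$
\|\widetilde M-M^*\|^2\le3\min_{M\in\mathbb C_{\rm PR}(\rho)}\|M-M^*\|^2+c_1\psi(\rho)+\frac{32\tau}{ndp}.\tag{3b}
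$$
*(b) Conversely, for every $2\le\rho\le n$ and every $\epsilon\ge0$,*
$$
\mathfrak M(\rho,\epsilon)\ge c_2\min\{1,\ \epsilon^2+\psi(\rho)\}.\tag{3c}
$$

The two parts are proved in Sections 4.1 and 4.2.

**Comparison of oracle inequalities:** Inequality (3a) replaces the factor $\log^{2.01}(nd)$ of [SBW19] by $\log(eN/\rho)$, and it puts no constant in front of the approximation error. Taking $\tau=d\log(nd)$ in (3b) gives a confidence level of the same form as theirs, with a remainder of order $\psi(\rho)+\log(nd)/N$.

**The price of permutation rank:** When $N\ge\log^7(nd)$, matrices of non-negative rank $\rho$ can be estimated at the optimal rate $\rho/N$ [SBW19, Theorems 1 and 2]. In that range, and for $2\le\rho\le N$, passing to permutation rank therefore costs a factor of exact order $\log(eN/\rho)$.

### 2.2 The sharp constant

Define
$$
\Phi(\rho):=\Big\lfloor\frac\rho2\Big\rfloor\frac{(n+d)\log(np)}{2ndp}\qquad\text{and}\qquad\kappa:=\Lambda^{-1/4}+\frac{\log\rho}\Lambda .
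$$

**Theorem 2.** *Suppose that $N\ge e^2$ and $2\le\rho\le n$.*

*(a) For every $M^*\in[0,1]^{n\times d}$, the estimator $\widehat M$ of Theorem 1 satisfies*
$$
\mathbb E\|\widehat M-M^*\|^2\le(1+c_3\kappa)\Big(\min_{M\in\mathbb C_{\rm PR}(\rho)}\|M-M^*\|^2+\Phi(\rho)\Big).\tag{4a}
$$
*(b) Conversely, for every $\epsilon\ge0$,*
$$
\mathfrak M(\rho,\epsilon)\ge(1-10\kappa-4\epsilon)\big(\epsilon^2+\Phi(\rho)\big).\tag{4b}
$$

The two parts are proved in Sections 4.3 and 4.4.

**Consequences for the minimax risk:** Suppose that $np\to\infty$, $2\le\rho=(np)^{o(1)}$ and $\epsilon\to0$. Then, with no condition on the aspect ratio,
$$
\mathfrak M(\rho,\epsilon)=(1+o(1))\Big(\epsilon^2+\Big\lfloor\frac\rho2\Big\rfloor\frac{(n+d)\log(np)}{2ndp}\Big).\tag{5}
$$
In particular, the risk grows in steps of two. To first order, permutation rank three is no harder than permutation rank two, while permutation rank four is twice as hard.

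The condition $\rho\ge2$ cannot be dropped from Theorem 1(b). Indeed, inequality (10) below gives $\mathfrak M(1,0)\le C\sqrt\Lambda/N$. We do not determine the rate at $\rho=1$ here.

**Link to past work:** The closest result is [SBW19, Theorem 1], and we know of no published improvement of it for $\rho\ge2$. The case $\rho=1$ and its variants were characterized up to logarithmic factors in [SBGW17, MPW20, PS22]. A logarithmic cost of unknown labels is familiar from block models and biclustering [GLZ15, GLMZ16, KLTZ19]. Our lower bounds come from embedding such models, with a growing number of blocks, at permutation rank two.

Several tools are borrowed. The estimator $\widehat M$ combines Vovk's aggregating algorithm [Vov90] with progressive averaging [YB99, Cat04] and a localized prior [Cat04, MVZ23]. The lower bounds use spike priors from sparse estimation [DJHS92] and Arimoto's converse argument [Ari73]. Other sources are noted where they are used.

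## 3 Geometric properties of permutation-rank models

### 3.1 Cancellation between two components

Two opposite staircases cancel everywhere except along their common boundary. This is the source of the logarithm.

**Proposition 1.** *Let $u\in\mathbb Z^n$ and $t\in\mathbb Z^d$, and let $0\le\mu\le\alpha$ with $\alpha+\mu\le1$. The matrix with entries $\alpha+\mu\mathbf 1\{u_i=t_j\}$ belongs to $\mathbb C_{\rm PR}(2)$. This remains true if any set of its rows is replaced by zeros.*

Indeed, the matrix is the sum of $(\alpha-\mu)+\mu\mathbf 1\{u_i\ge t_j\}$ and $\mu\mathbf 1\{u_i\le t_j\}$. Each summand becomes isotonic once its rows and columns are suitably sorted by label, with any zero rows placed first.

### 3.2 Global approximation

Listing the permutations of all components costs order $\rho d\log d$ nats. Because the components are non-negative and sum to at most one, a shorter description suffices.

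**Proposition 2.** *For every integer $1\le\rho\le N$ there is a set $\mathcal F_\rho\subset[0,1]^{n\times d}$ with $\log|\mathcal F_\rho|\le CNd\,\psi(\rho)$ such that, for all $M\in\mathbb C_{\rm PR}(\rho)$ and $M^*\in[0,1]^{n\times d}$,*
$$
\min_{F\in\mathcal F_\rho}\|F-M^*\|^2\le\|M-M^*\|^2+C\psi(\rho).
$$

### 3.3 Limits on cancellation

A *chain* is a finite sequence of vectors in $[0,1]^q$ that is non-decreasing in every coordinate. A chain can contain about $r^{-2}$ points at mutual distance at least $r$. A product of $\rho$ chains can therefore contain about $r^{-2\rho}$ separated tuples. Far fewer can have nearly the same sum.

**Proposition 3.** *Let $\Gamma_1,\dots,\Gamma_\rho$ be chains in $[0,1]^q$, and let $0<r\le1$. Suppose that any two distinct elements $x,x'$ of a set $P\subset\Gamma_1\times\dots\times\Gamma_\rho$ satisfy*
$$
\max_\ell\|x_\ell-x'_\ell\|\ge r\qquad\text{and}\qquad\Big\|\sum_\ell(x_\ell-x'_\ell)\Big\|\le\frac r4 .
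$$
*Then $|P|\le(C\rho^7/r^2)^{\lfloor\rho/2\rfloor}$.*

The exponent is optimal. To see this, let $\Gamma$ consist of the indicators of the initial segments of $[q]$, let $r=q^{-1/2}$, and use $\lfloor\rho/2\rfloor$ copies of the pair $(\Gamma,\mathbf 1-\Gamma)$.

The columns of a matrix of permutation rank one form a chain, and so do its rows. This leads to the following bound on the local entropy of $\mathbb C_{\rm PR}(\rho)$.

**Proposition 4.** *There are constants $c_4,c_5\ge1$ with the following property. Let $N\ge e^2$, $\rho\ge1$ and $\delta_\rho^2:=c_4\rho\sqrt\Lambda/N$. Fix $Z\in\mathbb R^{n\times d}$ and $R\ge1$. If the elements of a set $\mathcal S\subset\{M\in\mathbb C_{\rm PR}(\rho):\|M-Z\|^2\le R/N\}$ are at mutual distance at least $\delta_\rho$, then*
$$
\log|\mathcal S|\le\Big\lfloor\frac\rho2\Big\rfloor(n+d)\Lambda+c_5\rho d\big(\sqrt\Lambda+\log(\rho R)\big).
$$

## 4 Proofs

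We first deduce the theorems from the propositions, and then prove Propositions 2–4. Estimators may use auxiliary randomness, since averaging over it cannot increase the expected squared error.

### 4.1 Proof of Theorem 1(a)

If $N<e^2$ or $\rho>N$, then $\psi(\rho)\ge e^{-2}$, and the claims hold for any estimator with values in $[0,1]^{n\times d}$. We therefore construct the estimators for $N\ge e^2$, and check the bounds for $\rho\le N$.

Attach to each entry $\omega\in[n]\times[d]$ an arrival time $T_\omega\sim{\rm Unif}[0,1]$ and a response $X_\omega\sim{\rm Ber}(M^*_\omega)$, all independent. Model (1) reveals $X_\omega$ exactly when $T_\omega\le p$. The arrival times of the observed entries can be simulated, so we treat them as known. Put
$$
L_t(G):=\sum_{\omega:\,T_\omega\le t}(G_\omega-X_\omega)^2\qquad\text{and}\qquad p_0:=p/\Lambda\le p/2 .
$$
We need two lemmas, whose proofs follow the main argument.

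**Lemma 1.** *Let $\mathcal F\subset[0,1]^{n\times d}$ be a fixed finite set. Let $\nu$ be a positive weight function on $\mathcal F$ of total mass at most one, computed from the entries with $T_\omega\le p_0$. Then there is an estimator $\widehat M\in[0,1]^{n\times d}$ such that, for every $M^*$ and every $F\in\mathcal F$,*
$$
\mathbb E\|\widehat M-M^*\|^2\le\|F-M^*\|^2+\frac{\mathbb E\log(1/\nu(F))}{2nd(p-p_0)} .
$$

**Lemma 2.** *For all $F,G\in[0,1]^{n\times d}$ and $t\in[0,1]$,*
$$
\mathbb E\exp\Big(\frac{L_t(F)-L_t(G)}{16}\Big)\le\exp\Big(\frac{tnd}{32}\big(3\|F-M^*\|^2-\|G-M^*\|^2\big)\Big).
$$

**The estimators.** Let $\mathcal F_\rho$ be as in Proposition 2. Let $\mathcal G_\rho$ be a maximal $\delta_\rho$-separated subset of $\mathbb C_{\rm PR}(\rho)$, and let $\nu_\rho$ be the probability distribution on $\mathcal G_\rho$ proportional to $\exp(-L_{p_0}(G)/16)$. Define
$$
\nu_0:=\sum_{1\le\rho\le N}2^{-\rho}\,{\rm Unif}(\mathcal F_\rho),\qquad\nu:=\frac12\nu_0+\frac12\sum_{\rho=1}^n2^{-\rho}\nu_\rho.\tag{6}
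$$
Let $\widehat M$ be the estimator of Lemma 1 for this $\nu$. Let $\widetilde M$ minimize $L_p(G)/16+\log(1/\nu_0(G))$ over the support of $\nu_0$.

**The risk bounds.** By Proposition 2, some $F\in\mathcal F_\rho$ satisfies
$$
\|F-M^*\|^2\le\min_{M\in\mathbb C_{\rm PR}(\rho)}\|M-M^*\|^2+C\psi(\rho),\qquad\log\frac2{\nu_0(F)}\le CNd\,\psi(\rho).\tag{7}
$$
Since $2nd(p-p_0)\ge Nd$, Lemma 1 gives (3a).

By Lemma 2, the random variable
$$
\sum_G\nu_0(G)\exp\Big(\frac{L_p(F)-L_p(G)}{16}+\frac{Nd}{32}\big(\|G-M^*\|^2-3\|F-M^*\|^2\big)\Big)
$$
has mean at most one. It is therefore at most $e^\tau$ with probability at least $1-e^{-\tau}$. On this event, keep only the term $G=\widetilde M$ and use the definition of $\widetilde M$ to obtain
$$
\frac{Nd}{32}\big(\|\widetilde M-M^*\|^2-3\|F-M^*\|^2\big)\le\tau+\log\frac1{\nu_0(F)} .
$$
Together with (7), this proves (3b). ∎

**Proof of Lemma 1.** Given a probability distribution $w$ on $\mathcal F$ and an entry $\omega$, define a prediction $y\in[0,1]$ by $e^{-2y^2}=\sum_Gw(G)e^{-2G_\omega^2}$. Then
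$$
\sum_Gw(G)e^{-2(G_\omega-x)^2}\le e^{-2(y-x)^2}\qquad\text{for }x\in\{0,1\}.\tag{8}
$$
For $x=0$ this is the definition. For $x=1$ it is Jensen's inequality, because $b=e^{-2(1-y)^2}$ is a concave function of $a=e^{-2y^2}$. To check concavity, note that $db/da=-g(y)$ with $g(y)=\frac{1-y}ye^{4y-2}$, that $(\log g)'=4-\frac1{y(1-y)}\le0$, and that $a$ decreases in $y$.

For each entry $\omega$ and each $t\in(p_0,p]$, erase $\omega$ from the data and compute $\nu$ from what remains. Let $y_\omega(t)$ be the prediction above for the weights
$$
w(G)\ \propto\ \nu(G)\exp\Big(-2\sum_{\omega'\ne\omega:\ p_0<T_{\omega'}<t}(G_{\omega'}-X_{\omega'})^2\Big).
$$
The function $y_\omega(\cdot)$ is independent of $(T_\omega,X_\omega)$. Set $\widehat M_\omega:=\frac1{p-p_0}\int_{p_0}^py_\omega(t)\,dt$.

Erasing an entry with $T_\omega>p_0$ does not change $\nu$. We may therefore multiply the inequalities (8) over the successive arrivals in $(p_0,p]$, and the left sides telescope. Keeping only the term $F$ in the resulting sum gives
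$$
\sum_{\omega:\ p_0<T_\omega\le p}\Big[(y_\omega(T_\omega)-X_\omega)^2-(F_\omega-X_\omega)^2\Big]\le\frac12\log\frac1{\nu(F)} .
$$
By independence, the expectation of the left side equals
$$
\sum_\omega\int_{p_0}^p\Big[\mathbb E(y_\omega(t)-M^*_\omega)^2-(F_\omega-M^*_\omega)^2\Big]dt .
$$
Jensen's inequality in $t$ completes the proof. ∎

**Proof of Lemma 2.** Fix $\omega$. Put $f=F_\omega-M^*_\omega$, $g=G_\omega-M^*_\omega$ and $V=(F_\omega-X_\omega)^2-(G_\omega-X_\omega)^2$. Then $|V|\le1$, $\mathbb EV=f^2-g^2$ and $V^2\le4(f-g)^2\le8(f^2+g^2)$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb Ee^{V/16}\le1+\frac{3f^2-g^2}{32}.$$
The entry arrives by time $t$ with probability $t$. It thus contributes a factor of at most $\exp(t(3f^2-g^2)/32)$, and we multiply these factors over $\omega$. ∎

### 4.2 Proof of Theorem 1(b)

Both of our lower bounds are built from independent copies of a *spike problem* with parameters $(K,s,\mu)$. This problem has $K\ge2$ disjoint groups of $s$ entries, and one group is chosen uniformly at random. The entries of that group have mean $\frac12+\mu$, where $0<\mu\le\frac14$, and all others have mean $\frac12$. Observations follow (1).

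**Lemma 3.** *For every $\theta\in(0,1]$, any estimator of the means in the spike problem has an expected sum of squared errors of at least $s\mu^2(1-\beta)$, where*
$$
\beta:=\exp\Big\{\theta\Big(\frac{2ps\mu^2}{1-4\mu^2}-\frac{\log K}{1+\theta}\Big)\Big\}.
$$

A second lemma accounts for misspecification.

**Lemma 4.** *Suppose that a prior on $\mathbb C_{\rm PR}(\rho)\cap[\frac14,\frac34]^{n\times d}$ has Bayes risk at least $\mathcal B$. Then $\mathfrak M(\rho,\epsilon)\ge(1-4\epsilon)(\epsilon^2+\mathcal B)$ for all $0\le\epsilon\le\frac14$.*

Apply Lemma 4 to the constant matrix $\frac12$. Since $\mathfrak M$ is non-decreasing in $\epsilon$, we get $\mathfrak M(\rho,\epsilon)\ge\frac12\min\{\epsilon,\frac18\}^2$. It remains to show that $\mathfrak M(\rho,0)\ge c\psi(\rho)$.

Let $k=\lfloor\rho/2\rfloor$, $n'=\lfloor n/k\rfloor\ge2$ and $y=n'p$. Then $n'\ge n/(2k)$ and $N/\rho\le y\le3N/\rho$. Choose
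$$
K=\max\{2,\lfloor\sqrt y\rfloor\}\le n',\qquad s=\lfloor n'/K\rfloor,\qquad\mu^2=\frac1{16}\min\Big\{1,\frac{\log K}{ps}\Big\}.
$$
Take $k$ disjoint bands of $n'$ rows, and mark $K$ disjoint groups of $s$ rows in each band. In each band, every column independently picks a uniformly random group. The column equals $\frac12+\mu$ on that group and $\frac12$ on the rest of the band. Rows outside the bands are zero.

By Proposition 1, each band contributes at most two to the permutation rank, so this random matrix lies in $\mathbb C_{\rm PR}(\rho)$. It contains $kd$ independent spike problems on disjoint sets of entries. Lemma 3 with $\theta=1$ has $\beta\le K^{-1/3}\le2^{-1/3}$. Hence
$$
\mathfrak M(\rho,0)\ge c\,\frac kn\,s\mu^2\ge c\min\Big\{\frac1K,\ \frac{\log K}y\Big\}.
$$
If $y\le9$, the right side is bounded below by a constant, and $\psi\le1$. If $y>9$, then $K\log K\le y$ and $\log K\ge c\log(ey)$. The right side is then at least $c\log(ey)/y\ge c\psi(\rho)$. ∎

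**Proof of Lemma 3.** Let $w_a$ be the posterior probability of group $a$. The Bayes risk equals $s\mu^2\,\mathbb E\sum_aw_a(1-w_a)$, which is at least $s\mu^2(1-\mathbb E\max_aw_a)$.

Let $\mathbb E_0$ refer to the model in which all means are $\frac12$, and let $\mathcal L_a$ be the likelihood ratio of group $a$ against that model. Then
$$
\mathbb E\max_aw_a=\frac1K\,\mathbb E_0\max_a\mathcal L_a\le\frac1K\big(K\,\mathbb E_0\mathcal L_1^{1+\theta}\big)^{1/(1+\theta)} .
$$
We have $0\le\binom{1+\theta}{2j}\le\binom{1+\theta}2$ for all $j\ge1$. The binomial series therefore gives
$$
\mathbb E_0\mathcal L_1^{1+\theta}=\Big(1-p+p\,\frac{(1+2\mu)^{1+\theta}+(1-2\mu)^{1+\theta}}2\Big)^s\le\exp\Big(\theta(1+\theta)\frac{2ps\mu^2}{1-4\mu^2}\Big).
$$
Thus $\mathbb E\max_aw_a\le\beta$. ∎

**Proof of Lemma 4.** Draw $M$ from the prior and put $M^*=M+\epsilon S$, where $S$ is an independent matrix of i.i.d. uniform signs. Then $M^*\in\mathbb B(\rho,\epsilon)$. Given $M$ alone, the data follow model (1) with mean matrix $M$. Hence every estimator $\widehat M$ satisfies $\mathbb E\|\widehat M-M\|^2\ge\mathcal B$.

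By Bayes' rule, $\mathbb E[S_\omega\mid M,Y]$ equals $\epsilon/M_\omega$, $-\epsilon/(1-M_\omega)$ or $0$. Its absolute value is therefore at most $4\epsilon$, and
$$
\mathbb E\|\widehat M-M^*\|^2\ge\mathbb E\|\widehat M-M\|^2+\epsilon^2-8\epsilon^2\,\mathbb E\|\widehat M-M\|\ge(1-4\epsilon)\big(\mathbb E\|\widehat M-M\|^2+\epsilon^2\big).\qquad∎
$$

### 4.3 Proof of Theorem 2(a)

For now, allow any $\rho\in[n]$. Let $\epsilon$ be the distance from $M^*$ to $\mathbb C_{\rm PR}(\rho)$. By the maximality of $\mathcal G_\rho$, some $F\in\mathcal G_\rho$ satisfies $\|F-M^*\|\le\epsilon+\delta_\rho$. Jensen's inequality and Lemma 2 give
$$
\mathbb E\log\frac1{\nu_\rho(F)}\le\frac{3Nd}{32\Lambda}\|F-M^*\|^2+\log\sum_{G\in\mathcal G_\rho}\exp\Big(-\frac{Nd}{32\Lambda}\|G-M^*\|^2\Big).\tag{9}
$$

Split the last sum into the shells $R-1\le N\|G-M^*\|^2<R$, for $R=1,2,\dots$. By Proposition 4, the sum is at most
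$$
e^{H}\sum_{R\ge1}R^{c_5\rho d}\,e^{-(R-1)d/(32\Lambda)},\qquad H:=\Big\lfloor\frac\rho2\Big\rfloor(n+d)\Lambda+c_5\rho d\big(\sqrt\Lambda+\log\rho\big).
$$
Use $\log R\le\log\gamma+R/\gamma$ with $\gamma=64c_5\rho\Lambda$. The series is then at most
$$
\gamma^{c_5\rho d}\,e^{d/(32\Lambda)}\sum_{R\ge1}e^{-Rd/(64\Lambda)}\le e^{C\rho d\log(\rho\Lambda)} .
$$

We now apply Lemma 1, using $\nu\ge2^{-\rho-1}\nu_\rho$ and $nd(p-p_0)=Nd(1-1/\Lambda)$. The result is
$$
\mathbb E\|\widehat M-M^*\|^2\le\Big(1+\frac1\Lambda\Big)(\epsilon+\delta_\rho)^2+\Phi(\rho)+\frac{C\rho(\sqrt\Lambda+\log\rho)}N .\tag{10}
$$
Finally, $(\epsilon+\delta_\rho)^2\le(1+\Lambda^{-1/4})\epsilon^2+2c_4\rho\Lambda^{3/4}/N$. For $\rho\ge2$ we also have $\Phi(\rho)\ge\rho\Lambda/(6N)$. Substituting these two bounds into (10) proves (4a). ∎

### 4.4 Proof of Theorem 2(b)

The claim is trivial unless $\epsilon\le\frac14$ and $\kappa\le\frac1{10}$, so we assume both. In particular, $\Lambda\ge10^4$. Set
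$$
k=\Big\lfloor\frac\rho2\Big\rfloor,\quad\theta=\Lambda^{-1/4},\quad\mu=\frac\theta{4k},\quad s=\Big\lfloor\frac{(1-6\kappa)\Lambda}{2p\mu^2}\Big\rfloor,\quad K=\Big\lfloor\frac{\theta n}{ks}\Big\rfloor .
$$
Then $s\mu^2\ge(1-7\kappa)\Lambda/(2p)$. Moreover,
$$\frac{\theta n}{ks}\ge\frac{\theta^3N}{8k^3\Lambda}\ge\frac N{\rho^3\Lambda^2},$$
which gives $\log K\ge(1-3\kappa)\Lambda$. It follows that
$$
\frac{\log K}{1+\theta}\ge(1-4\kappa)\Lambda\qquad\text{and}\qquad\frac{2ps\mu^2}{1-4\mu^2}\le(1-5\kappa)\Lambda .
$$
So Lemma 3 holds with $\beta\le e^{-\theta\kappa\Lambda}\le e^{-\sqrt\Lambda}\le\kappa$.

**The prior.** For $\ell\in[k]$ and $a\in[K]$, reserve disjoint groups $I_{\ell a}$ of $s$ rows and disjoint groups $J_{\ell a}$ of $s$ columns. This uses at most $\theta n$ rows and at most $\theta n$ columns. Call the remaining rows and columns *free*.

For each $\ell$, assign labels $u_{\ell i}$ to the rows and $t_{\ell j}$ to the columns as follows, with all random choices independent.

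- Rows in $I_{\ell a}$ get the label $a$. Each free column gets a uniform label in $\{1,\dots,K\}$.
- Columns in $J_{\ell a}$ get the label $K+a$. Each free row gets a uniform label in $\{K+1,\dots,2K\}$.
- The other reserved rows get the label $0$, and the other reserved columns get the label $-1$.

Define
$$
M_{ij}:=\sum_{\ell=1}^k\Big(\frac1{2k}+\mu\mathbf 1\{u_{\ell i}=t_{\ell j}\}\Big).
$$
At each entry at most one indicator is non-zero, so $M_{ij}\in\{\frac12,\frac12+\mu\}$. By Proposition 1, $M\in\mathbb C_{\rm PR}(\rho)$.

For each $\ell$, every free row and every free column generates one spike problem. These problems are independent and involve disjoint sets of entries, and there are at least $k(1-\theta)(n+d)$ of them. The Bayes risk is therefore at least
$$
\frac{k(1-\theta)(n+d)}{nd}\,s\mu^2(1-\beta)\ge(1-9\kappa)\Phi(\rho).
$$
Lemma 4 now gives (4b). ∎

### 4.5 Proof of Proposition 2

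Put $K=N/\rho\ge1$, so that $\psi(\rho)=\log(eK)/K$ and $Nd\,\psi(\rho)=\rho d\log(eK)$. Write $M=\sum_\ell A_\ell[\pi_\ell,\sigma_\ell]$. We use the elementary bound
$$
\|F-M^*\|^2\le\|M-M^*\|^2+2\|F-M\|_1\qquad\text{for }F\in[0,1]^{n\times d}.\tag{11}
$$

**Case I: $K\ge d^{1/4}$.** Here we can afford to list the permutations. We approximate the matrices $A_\ell$ by a multiscale form of Maurey's sampling method [Pis81].

Identify $A\in\mathbb C_{\rm ISO}$ with a step function $f$ on $[0,1)^2$. Then $f=\int_0^1\mathbf 1_{U_z}\,dz$, where $U_z=\{f>z\}$ is an upper set. For an upper set $U$, let $U^k$ be the union of the dyadic squares of side $2^{-k}$ contained in $U$, and let $U^{-1}=\emptyset$.

The set $U^k$ is bounded by a monotone lattice path, so it takes at most $4^{2^k}$ values. It also determines $U^{k-1}$. On each upward diagonal of the grid, at most one square meets $U$ without lying inside it. Hence
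$$
{\rm area}(U\setminus U^k)\le2^{1-k}.\tag{12}
$$

Choose $J$ with $N\le2^J<2N$. For each $k=0,\dots,J$, average the function $\mathbf 1_{U_z^k\setminus U_z^{k-1}}$ over $2^{J-k}$ fresh independent uniform values of $z$. Let $\widehat f$ be the sum of these $J+1$ averages. Its mean is $\bar f=\int_0^1\mathbf 1_{U_z^J}\,dz$. By (12),
$$
0\le\bar f\le f,\qquad\|f-\bar f\|_{L^1}\le\frac2N,\qquad\mathbb E\|\widehat f-\bar f\|_{L^2}^2\le\sum_{k=0}^J\frac{2^{2-k}}{2^{J-k}}\le\frac{4(J+1)}N .
$$
The function $\widehat f$ lies in a family of at most $4^{(J+1)2^J}$ functions, and this family does not depend on $A$. Averaging over the cells of the $n\times d$ grid turns $\widehat f$ into a matrix and preserves the three displayed bounds.

Do this independently for each $A_\ell$, apply the permutations, and add the results to obtain a random matrix $F'$. Its mean $\bar F$ satisfies $0\le\bar F\le M$ and $\|M-\bar F\|_1\le2\rho/N$. The variances add, so (11) gives
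$$
\mathbb E\|F'-M^*\|^2\le\|M-M^*\|^2+\frac{4\rho(J+2)}N .
$$
Clipping the entries to $[0,1]$ does not increase the left side. Let $\mathcal F_\rho$ consist of all clipped matrices that can arise in this way. Then
$$\log|\mathcal F_\rho|\le\rho\log\big(n!\,d!\,4^{(J+1)2^J}\big)\le C\rho d\log d .$$
Both claims follow from $J+2\le C\log d$ and $\log d\le4\log K$.

**Case II: $K<d^{1/4}$.** We merge similar columns, as in [Cha15], but use Birgé's geometric blocks [Bir87] so that the error is proportional to the mass of the component.

Sort a component so that its rows and columns are non-increasing. Give the column in position $j$ the label $\lfloor K\log(d/j)\rfloor$. Let $\phi(j)$ be the last position with the same label, so that $j\le\phi(j)<e^{1/K}j$. Every non-negative, non-increasing sequence $(a_j)$ satisfies
$$
\sum_j(a_j-a_{\phi(j)})\le\frac2K\sum_ja_j.\tag{13}
$$
By linearity, it suffices to check this for $a_j=\mathbf 1\{j\le t\}$ with $t\in[d]$. The left side then counts the $j$ with $j\le t<\phi(j)$. Such $j$ satisfy $e^{-1/K}(t+1)<j<t+1$, so there are at most $(t+1)/K\le2t/K$ of them.

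Replace each column $j$ by column $\phi(j)$. Then treat the rows in the same way, with $n$ in place of $d$. Finally, round every entry down to a multiple of $1/N$. These steps only decrease entries. By (13), they change the component by at most $4\|A_\ell\|_1/K+1/N$ in the norm $\|\cdot\|_1$.

Undo the sorting and add the components to obtain a matrix $F$. Since $\sum_\ell\|A_\ell\|_1=\|M\|_1\le1$, we have $0\le F\le M$ and $\|F-M\|_1\le5/K$. In view of (11), this is accurate enough.

It remains to count the possible matrices $F$, which form $\mathcal F_\rho$. Each modified component is determined by its row labels, its column labels, and a table of values indexed by pairs of labels.

- The column labels are non-negative integers with sum at most $K\log(d^d/d!)\le Kd$. There are at most $\binom{d+\lfloor Kd\rfloor}d\le(e(K+1))^d$ such vectors. The same bound holds for the row labels.
- The table has at most $(1+d^{1/4}\log d)^2$ entries, each taking at most $d+1$ values. There are at most $e^{Cd}$ such tables.

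Hence $\log|\mathcal F_\rho|\le C\rho d\log(eK)$. ∎

### 4.6 Proof of Proposition 3

We first describe a partition of a chain into *$\eta$-cells*, which is used again in Section 4.7. The first cell consists of the first point and all later points within distance $\eta$ of it. The next cell starts at the first remaining point, and so on. The cells are consecutive intervals of the chain, each of diameter at most $\eta$.

If $x\le x'\le x''$ coordinatewise, then $\|x''-x\|^2\ge\|x''-x'\|^2+\|x'-x\|^2$. Consequently:
$$
\text{the first points of cells }a\text{ and }a'\text{ are at squared distance at least }|a-a'|\eta^2.\tag{14}
$$
In particular, there are at most $1+\eta^{-2}$ cells. Also, arbitrary points of cells $a$ and $a'$ are at squared distance at least $(|a-a'|-1)\eta^2$.

Put $w=1+64\rho^2$, $W=3\rho^3(2w+1)^2\le C\rho^7$ and $\theta_k=\frac12-\frac k{4\rho}$. We prove the following statement by induction on $k\in\{0,\dots,\rho\}$. The case $k=\rho$ is the proposition.

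> Let $0<r\le1$, and let $P$ be a subset of a product of $k$ chains. Suppose that distinct elements of $P$ are at distance at least $r$ in the metric $\max_\ell\|x_\ell-x'_\ell\|$, and that their sums are within $\theta_kr$ of each other. Then $|P|\le(W/r^2)^{\lfloor k/2\rfloor}$.

For $k\le1$, the hypotheses force $|P|\le1$. So let $k\ge2$ and $|P|\ge2$. For $x\in P$, let $D(x)\in[r,1]$ be the distance to its nearest neighbor in $P$. For $s\in\{r,2r,4r,\dots\}$ with $s\le1$, let $P_s=\{x\in P:s\le D(x)<2s\}$. We bound each $|P_s|$ in three steps.

**Step 1: Every point of $P_s$ has two interacting coordinates.** Let $x'$ be a nearest neighbor of $x\in P_s$, and put $\Delta_m=x_m-x'_m$. Choose $\ell$ with $\|\Delta_\ell\|=D(x)$. Since $\|\sum_m\Delta_m\|\le D(x)/2$, we have
$$
D(x)^2=\Big\langle\Delta_\ell,\sum_m\Delta_m\Big\rangle-\sum_{m\ne\ell}\langle\Delta_\ell,\Delta_m\rangle\le\frac{D(x)^2}2+\sum_{m\ne\ell}\langle|\Delta_\ell|,|\Delta_m|\rangle,
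$$
where absolute values are taken coordinatewise. Thus some $m\ne\ell$ satisfies
$$
\langle|\Delta_\ell|,|\Delta_m|\rangle\ge\frac{s^2}{2\rho}.\tag{15}
$$

**Step 2: Few pairs of cells can interact.** Partition every chain into $\frac s{4\rho}$-cells. In chain $\ell$, let $v_\ell(a)$ be the first point of cell $a+1$ minus the first point of cell $a$. For the last cell, use the last point of the chain in place of the first point of cell $a+1$. Then $v_\ell(a)\ge0$ and $\sum_av_\ell(a)\le\mathbf 1$ coordinatewise. Put
$$V_\ell(a):=\sum_{|a'-a|\le w}v_\ell(a').$$

If two points of a chain are at distance less than $2s$, their cell indices differ by at most $w$. So if $x_\ell$ lies in cell $a$ and $x_m$ lies in cell $b$, then $|\Delta_\ell|\le V_\ell(a)$ and $|\Delta_m|\le V_m(b)$ coordinatewise. By (15), the pair $(a,b)$ is *heavy*, in the sense that
$$\langle V_\ell(a),V_m(b)\rangle\ge\frac{s^2}{2\rho}.$$
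On the other hand, $\sum_{a,b}\langle V_\ell(a),V_m(b)\rangle\le(2w+1)^2$, and every term is non-negative. For each $(\ell,m)$ there are therefore at most $2\rho(2w+1)^2/s^2$ heavy pairs.

**Step 3: Remove the interacting pair.** Fix $\ell\ne m$ and a heavy pair $(a,b)$. Consider the points of $P_s$ whose coordinates $\ell$ and $m$ lie in cells $a$ and $b$. Any two of them are at distance at least $s$, but differ by at most $s/(4\rho)$ in each of these two coordinates.

After we delete the two coordinates, the points are therefore still at mutual distance at least $s$. Their sums differ by at most $\theta_kr+s/(2\rho)\le\theta_{k-2}s$. By induction, there are at most $(W/s^2)^{\lfloor k/2\rfloor-1}\le(W/r^2)^{\lfloor k/2\rfloor-1}$ such points.

Summing over the heavy pairs, over $(\ell,m)$ and over $s$, and using $\sum_ss^{-2}\le\frac43r^{-2}$, we obtain
$$
|P|\le\sum_s\frac{2\rho^3(2w+1)^2}{s^2}\Big(\frac W{r^2}\Big)^{\lfloor k/2\rfloor-1}\le\Big(\frac W{r^2}\Big)^{\lfloor k/2\rfloor}.\qquad∎
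$$

### 4.7 Proof of Proposition 4

We would like to apply Proposition 3 to each column. The difficulty is that the chains depend on the unknown row permutations. We handle it by recording those permutations on a small sample of rows, in the spirit of exhaustive sampling [AKK99].

The isotonic matrices themselves are discretized by the next lemma, which is proved at the end of this section. Square roots are taken entrywise.

**Lemma 5.** *For every integer $m\ge1$ there is a set $\mathcal A_m\subset\mathbb C_{\rm ISO}$ with $\log|\mathcal A_m|\le Cm\log(em)$ such that every $A\in\mathbb C_{\rm ISO}$ has some $A'\in\mathcal A_m$ with $\|\sqrt A-\sqrt{A'}\|^2\le C/m$.*

**Step 1: Shapes.** Take $m=\lceil N/\sqrt\Lambda\rceil$. For each $M\in\mathcal S$, fix a decomposition $M=\sum_\ell A_\ell[\pi_\ell,\sigma_\ell]$ and approximants $A'_\ell\in\mathcal A_m$. We call $(A'_1,\dots,A'_\rho)$ the *shape* of $M$. There are at most $e^{C\rho d\sqrt\Lambda}$ shapes.

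Let $M'=\sum_\ell A'_\ell[\pi_\ell,\sigma_\ell]$. The reverse triangle inequality in $\mathbb R^\rho$, applied at each entry, gives
$$
\|M-\min\{M',1\}\|^2\le4\|\sqrt M-\sqrt{M'}\|^2\le4\sum_\ell\big\|\sqrt{A_\ell}-\sqrt{A'_\ell}\big\|^2\le\frac{C\rho\sqrt\Lambda}N.\tag{16}
$$
The ordinary triangle inequality gives the cruder bound $\|M-M'\|\le C\rho\sqrt{\Lambda/N}$.

**Step 2: Patterns.** Fix a shape and put $\eta=1/(\rho\sqrt N)$. Partition the chain of columns of each $A'_\ell$ into $\eta$-cells. Let $b_{\ell j}$ be the index of the cell containing column $\sigma_\ell(j)$, and call the array $(b_{\ell j})$ the *column pattern* of $M$. Define the *row pattern* in the same way.

Suppose that two elements of $\mathcal S$ have the same shape and the same two patterns. Changing first $\sigma_\ell$ and then $\pi_\ell$ moves $A'_\ell[\pi_\ell,\sigma_\ell]$ by at most $2\eta$. Their matrices $M'$ are therefore within $2\rho\eta=2/\sqrt N$ of each other. By (16), the two elements are at distance less than $\delta_\rho$ if $c_4$ is large enough, and so they coincide.

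It thus suffices to prove that, for a fixed shape,
$$
\log\#\{\text{column patterns}\}\le\Big\lfloor\frac\rho2\Big\rfloor d\Lambda+C\rho d\log(\rho R\Lambda),\tag{17}
$$
together with the same bound for row patterns with first term $\lfloor\rho/2\rfloor n\Lambda$.

**Step 3: A sample of rows.** Let $a_\ell(b)\in[0,1]^n$ be the first column in cell $b$ of $A'_\ell$. The matrix with entries $\sum_\ell a_\ell(b_{\ell j})_{\pi_\ell(i)}$ is within $\rho\eta$ of $M'$. Its distance from $Z$ is therefore at most
$$\zeta:=C\rho\sqrt{R\Lambda/N},\qquad\text{where we take }C\ge1 .$$

Draw $q=\lceil N/\Lambda\rceil$ rows $i_1,\dots,i_q$ independently and uniformly. Define the vectors
$$
x_\ell(b):=\big(a_\ell(b)_{\pi_\ell(i_v)}\big)_{v\le q},\qquad z_j:=(Z_{i_v,j})_{v\le q}.
$$
For each $\ell$, the vectors $x_\ell(b)$ form a chain in $[0,1]^q$. We claim that some sample satisfies both
$$
\frac1d\sum_j\Big\|\sum_\ell x_\ell(b_{\ell j})-z_j\Big\|^2\le4\zeta^2\tag{18a}
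$$
and
$$
\|a_\ell(b)-a_\ell(b')\|^2\le2\|x_\ell(b)-x_\ell(b')\|^2+\frac{C\rho\Lambda^2}N\qquad\text{for all }\ell,b,b'.\tag{18b}
$$

By Markov's inequality, (18a) fails with probability at most $\frac14$. For (18b), note that $\|x_\ell(b)-x_\ell(b')\|^2$ is an average of $q$ i.i.d. variables in $[0,1]$ with mean $\xi=\|a_\ell(b)-a_\ell(b')\|^2$. By Chernoff's bound, it falls below $\xi/2$ with probability at most $e^{-q\xi/8}$. Only triples with $\xi>C\rho\Lambda^2/N$ matter, and for these the probability is at most $e^{-C\rho\Lambda/8}$. There are at most $\rho(1+\rho^2N)^2$ triples. For large $C$, (18b) thus fails with probability at most $\frac12$, which proves the claim.

For each $M$, fix such a sample and put
$$h_j:=1+\Big\lfloor\Big\|\sum_\ell x_\ell(b_{\ell j})-z_j\Big\|\Big/\zeta\Big\rfloor .$$
By (18a), $\sum_jh_j\le3d$. The *record* of $M$ consists of the indices $i_v$, the values $\pi_\ell(i_v)$ and the integers $h_j$.

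The function $x/\log x$ increases for $x\ge e$, and $N\le d$, so $q\log d\le2d$. The number of records is therefore at most
$$d^{q(\rho+1)}\binom{3d}d\le e^{C\rho d}.$$

**Step 4: Counting one column at a time.** Fix a record that occurs. It determines all the vectors $x_\ell(b)$ and $z_j$, and (18b) holds for it. The $j$th column of the pattern lies in the set
$$
\mathcal T_j:=\Big\{(b_1,\dots,b_\rho):\Big\|\sum_\ell x_\ell(b_\ell)-z_j\Big\|\le h_j\zeta\Big\},
$$
which is also determined by the record.

Put $r=8h_j\zeta\ge N^{-1/2}$. Let $P$ be a maximal subset of $\mathcal T_j$ whose distinct elements satisfy $\max_\ell\|x_\ell(b_\ell)-x_\ell(b'_\ell)\|\ge r$. The corresponding sums are within $2h_j\zeta=r/4$ of each other. Proposition 3 gives
$$|P|\le(C\rho^7N)^{\lfloor\rho/2\rfloor}.$$
This bound also holds when $r>1$, since then $|P|\le1$.

By maximality, each $b\in\mathcal T_j$ has some $b'\in P$ with $\|x_\ell(b_\ell)-x_\ell(b'_\ell)\|<r$ for all $\ell$. By (14) and (18b),
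$$
|b_\ell-b'_\ell|\le\eta^{-2}\Big(2r^2+\frac{C\rho\Lambda^2}N\Big)\le Ch_j^2\rho^4R\Lambda^2 .
$$
Hence $|\mathcal T_j|\le|P|\,(Ch_j^2\rho^4R\Lambda^2)^\rho$, and so
$$
\log|\mathcal T_j|\le\Big\lfloor\frac\rho2\Big\rfloor\Lambda+C\rho\log(\rho R\Lambda)+2\rho\log h_j .
$$
Sum over $j$, use $\sum_j\log h_j\le3d$, and add the logarithm of the number of records. This proves (17).

For the row patterns, sample $q$ columns instead. The number of records is again at most $e^{C\rho d}$, and the final sum has $n$ terms in place of $d$. This gives the row version of (17). Adding the two bounds to the logarithm of the number of shapes proves the proposition. ∎

**Proof of Lemma 5.** We use a theorem of Cohen, DeVore, Petrushev and Xu [CDPX99, Theorem 8.1]; see also [NW13, Proposition 7]. It states the following.

> Let $f$ have total variation $V(f)$ on $[0,1)^2$, and expand $f$ in the orthonormal bivariate Haar basis. Among the coefficients of the non-constant basis functions, the $k$th largest in absolute value is at most $CV(f)/k$.

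Let $f$ be the step function of $\sqrt A$. It is coordinatewise monotone with values in $[0,1]$, so $V(f)\le2$. Choose $J$ with $m\le2^J<2m$. By (12), $f$ is within squared $L^2$ distance $2/m$ of the space of functions that are constant on dyadic squares of side $2^{-J}$. That space is spanned by fewer than $4m^2$ Haar functions.

Among the coefficients of these functions, keep the constant term and the $m$ largest others (all of them, if there are fewer). This adds a squared error of at most $\sum_{k>m}C/k^2\le C/m$. Round the retained coefficients, which lie in $[-1,1]$, to multiples of $1/m$. This adds at most $(m+1)/m^2$.

At most $(4m^2(2m+1))^{m+1}$ functions can result. For each of them, put into $\mathcal A_m$ one matrix of $\mathbb C_{\rm ISO}$ that produces it. The triangle inequality completes the proof. ∎

## 5 Discussion and future work

At permutation rank two and above, the completion problem is harder than its low-rank counterpart by a logarithmic factor. The cause is cancellation: two components can combine to hide a clustering problem. Proposition 3 shows that, to first order, larger groups of components can do no more than disjoint pairs. This explains the factor $\lfloor\rho/2\rfloor$ in (5).

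Several questions are not settled here. When $\rho$ grows as a power of $np$, Theorem 1 gives the order of the risk, but we do not know the leading constant. Our estimators range over exponentially many candidates, so the results concern statistical limits only. Finally, the estimator that attains the sharp constant uses aggregation, and its output need not have low permutation rank. It would be interesting to know whether penalized least squares over the sets $\mathbb C_{\rm PR}(\rho)$ attains the same constant.
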